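# Regularity Along Every Algorithm: A Sard Theorem for Equality Constrained Optimization Under Random Spline Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sard's theorem shows that a generic equality constrained problem is regular, but the margin of regularity can be exponentially small in the dimension. This work shows that the margin seen by an algorithm is far larger. An arbitrary problem with $n$ variables, $m<n$ constraints, and bounded derivatives up to order three is perturbed by a small random spline series. Let $K$ bound $n$, the derivatives, and the reciprocals of the perturbation size and of the failure probability. If $n-m\ge\sqrt n$, then for any algorithm whatever, the first $T$ evaluation points are regular with margin $K^{-O(\log\log n)}T^{-O(1)}$, with high probability. The order $\log\log n$ of the exponent cannot be improved. For general $m<n$, the margin is at least inverse quasi-polynomial.

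The theory also gives a smoothed complexity bound for unmodified methods. Let $n$ be large and $n-m\ge\sqrt n$. With high probability, an augmented Lagrangian method with bounded multipliers, doubling penalty parameters, and a sufficient decrease condition needs $K^{O(\log\log n)}$ evaluations to reach a point from which Newton's method converges quadratically. The limit is a nondegenerate first-order point or a nondegenerate infeasible stationary point.

**Key Words:** Equality constrained problems, regularity assumption, Mayer-Bliss points, Sard's theorem, smoothed analysis, augmented Lagrangian, trust region.

**Abbreviated Title:** Regularity Along Every Algorithm.

**AMS(MOS) subject classification:** 65K05, 90C30, 90C60, 58K05.

## 1 Introduction

Most results on the speed of algorithms for the problem

$$\text{(EQ)}\qquad \text{minimize } f(x)\quad\text{subject to } C(x)=0,$$

where $f:\Re^n\to\Re$, $C:\Re^n\to\Re^m$, and $m<n$, rest on regularity. They assume that the constraint gradients are linearly independent and that the reduced Hessian at the solution is nonsingular.

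Dennis, El-Alem, and Maciel (1997)[9] used linear independence to prove global convergence for a wide class of trust-region algorithms. El-Alem (1997)[11] removed that assumption. His conclusion then has to admit feasible Mayer-Bliss (Fritz John) points, and every feasible point with dependent gradients is such a point, whatever $f$ may be. He closed by calling for a study of how the Mayer-Bliss points that are not first-order points can be avoided.

The traditional reply is that regularity is generic; see Spingarn and Rockafellar (1979)[17]. In high dimension this reply gives no usable constants. The quantitative Sard theorem of Yomdin (1983)[18] has constants that grow exponentially with $n$. The condition number bounds of Bürgisser, Cucker, and Lotz (2008)[4] involve the degree of the set of ill-posed inputs, which is exponential for polynomial systems. Bolte, Hochart, and Pauwels (2018)[3] exhibit constraints with exponentially many singular perturbations. So a perturbed problem may still contain points that are singular for every practical purpose.

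For linear programming, the corresponding difficulty was resolved by the smoothed analysis of Spielman and Teng (2004)[16] and Dunagan, Spielman, and Teng (2011)[10]. Cortild and Cartis (2026)[8] have studied smoothed complexity in continuous optimization under random convex quadratic perturbations. For general nonconvex problems, the worst-case bounds grow like a power of the reciprocal of the accuracy; see Cartis, Gould, and Toint (2022)[6] and Carmon, Duchi, Hinder, and Sidford (2020)[5].

In this paper, we ask for regularity only at the points that an algorithm can find. We perturb $f$ and $C$ by a random spline series of amplitude $\sigma$. For fixed $n$ and small $\sigma$, and with $n-m\ge\sqrt n$, the picture is as follows.

- Points that are feasible and singular to within $\sigma^{n/15}$ may exist.
- With high probability, an algorithm that makes $1/\sigma$ evaluations finds no point that is feasible and singular to within $\sigma^{c\log\log n}$, for an absolute constant $c$.
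- Apart from the value of $c$, this last exponent is attained.

The second statement covers every algorithm, and so all of those in [9] and [11]. It also covers singular Hessians at stationary points. It does not follow from regarding each new point as random, because an algorithm can use derivatives to steer toward degeneracy, as the third statement shows. From the same theory we deduce an almost polynomial smoothed complexity bound for classical augmented Lagrangian methods, with no randomization or other change to the method.

Several of our tools are standard. Perturbation by cut-off polynomials comes from the proof of Thom's transversality theorem; see Hirsch (1976)[13]. Shifted grids were used by Chan (1998)[7]. We also use maximal-volume submatrices, as in Goreinov and Tyrtyshnikov (2001)[12], and the gradual exposure of a random oracle, as in Bennett and Gill (1981)[1]. The part we believe to be new is an induction over scales. Within a small cube, the approximate solutions of a system of numerical corank $k$ have about $k$ degrees of freedom, while keeping corank $h$ at a finer scale imposes about $h^2/2$ random conditions. The corank that an algorithm can maintain therefore drops to a constant after $O(\log\log n)$ changes of scale.

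We use the following notation. Norms are Euclidean norms or the induced operator norms. The Jacobian of a map $H$ is $H'$, and $\nabla C=C'^T$. We write $G=(f,C)$, with components numbered $0,\dots,m$, and we put $d=n-m$ and $\nu=\log_2\log_2(4n)$. For a matrix $A$, we let $s_{\min}(A)=\min_{\|v\|=1}\|A^Tv\|$. The numerical corank $N_\gamma(A)$ is the largest dimension of a subspace whose nonzero vectors satisfy $\|A^Tv\|<\gamma\|v\|$.

Section 2 describes the perturbation and the algorithms, and Section 3 lists the assumptions. Section 4 defines the stationary points and the notion of regularity. The main results are stated in Section 5 and proved in Sections 6-9. Section 10 contains concluding remarks.

## 2 The Perturbation and the Algorithms

### 2.1 Perturbing the Problem

For each side length $\ell=2^{-j}$, $j\ge1$, consider the $n+1$ grids of cubes with vertices in

$$\ell\Big(\mathbb Z^n+\frac{i}{n+1}(1,\dots,1)\Big),\qquad i=0,\dots,n.$$

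The *core* of a cube is the set of its points at distance at least $\ell/(2n+2)$ from its boundary. Each coordinate of a point $x$ is closer than this to the walls of at most one of the $n+1$ grids. Hence $x$ lies in the core of a cube of every side length.

Fix a smooth function $\psi$ that equals one on the core of the unit cube centered at the origin, and vanishes outside that cube and within distance $1/(4n+4)$ of its boundary. A product of one-dimensional cut-offs does this, with derivatives up to order three bounded by a fixed power of $n$.

For each cube $Q$, let $q_Q:\Re^n\to\Re^{m+1}$ be a polynomial map of degree two. All coefficients of all these maps are independent and uniform on $[-1,1]$. Given data $\bar G=(\bar f,\bar C)$, the perturbed problem has the data

$$G(x)=\bar G(x)+\sigma\sum_Q j^{-2}\ell^{3}\,(\psi q_Q)\Big(\frac{x-x_Q}{\ell}\Big),\tag{2.1}$$

where $x_Q$ is the center of $Q$ and $\ell=2^{-j}$ is its side.

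At any point, at most $n+1$ terms of each side length are nonzero. So the perturbation is of class $C^3$, and its derivatives up to order three are at most $\sigma$ times a fixed power of $n$. On the core of $Q$, the term belonging to $Q$ is a polynomial in $x-x_Q$. Its coefficients of degree $e$ are uniform on intervals of length $2\sigma j^{-2}\ell^{3-e}$.

### 2.2 Arbitrary Algorithms

An *algorithm* is any measurable rule, possibly randomized, that chooses evaluation points one after another. An evaluation returns $G$ and its derivatives at the chosen point. The algorithm may know $\bar G$ and $\sigma$, and its computing time is unlimited.

We call an algorithm $(T,r)$-*confined* if its evaluation points can always be covered by $T$ balls of radius $r$. An algorithm that makes at most $T$ evaluations is $(T,r)$-confined for every $r$.

### 2.3 Augmented Lagrangian Methods

The complexity result concerns methods that use the merit function of [9] and [11],

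$$\Phi(x,\lambda;\rho)=f(x)+\lambda^TC(x)+\rho\|C(x)\|^2,$$

with bounded multiplier estimates. See Birgin and Martínez (2014)[2] for methods of this type.

**Algorithm 2.1** *Given a starting point, perform the following stage for $j=0,1,\dots$.*

*Step 1. Set $\rho_j=2^j$, choose any $\lambda_j$ with $\|\lambda_j\|\le L$, and set $\Psi_j=\Phi(\cdot,\lambda_j;\rho_j)/\rho_j$.*

*Step 2. While $\|\nabla\Psi_j(x)\|>4^{-j}$, perform an iteration as follows. Evaluate at most $L$ points, and let $\delta$ be their largest distance from $x$. Replace $x$ by one of them, $x_+$, that satisfies*

$$\Psi_j(x)-\Psi_j(x_+)\ge\frac{\delta^3+\delta g+g^2}{L},\qquad g=\min\{\|\nabla\Psi_j(x)\|,\|\nabla\Psi_j(x_+)\|\}.\tag{2.2}$$

Several standard iterations satisfy these conditions, with $L$ polynomial in the bounds on the data. One is steepest descent with Armijo backtracking from the unit step. Another is any trust-region iteration that has bounded Hessian estimates, achieves a fraction of Cauchy decrease, starts from the radius $\|\nabla\Psi_j(x)\|$, and halves the radius after a rejection. In both, $\delta\le\|\nabla\Psi_j(x)\|$ and the decrease is at least a multiple of $\|\nabla\Psi_j(x)\|^2$.

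A third is the cubically regularized Newton iteration of Nesterov and Polyak (2006)[14] with a sufficiently large fixed weight. There the decrease is at least a multiple of $\delta^3$, and $g$ is at most a multiple of $\delta^2$.

## 3 General Assumptions

**A1)** $1\le m<n$. The map $\bar G$ is of class $C^3$, and its derivatives of orders $0$ to $3$ are bounded in norm by $L$ on $\Re^n$.

**A2)** The data $G=(f,C)$ are given by (2.1), with $0<\sigma\le1$.

Our sharpest results also use the following assumption.

**A3)** $n-m\ge\sqrt n$.

No rank condition is imposed on $\bar C'$, and the problem need not be feasible. Data given on a bounded region can be cut off outside it to satisfy A1.

We fix a failure probability $p\in(0,1)$ and a number

$$K\ge\max\{n,L,1/\sigma,1/p\}.$$

The letter $c$ denotes positive absolute constants, which may change from one occurrence to the next. Replacing $K$ by a fixed power of itself, we may assume in the proofs that $K$ exceeds any given absolute constant. By A1 and A2, the derivatives of $G$ of orders $0$ to $3$ are bounded by $K^c$ for every value of the random coefficients.

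## 4 Stationary Points

**Definition 4.1** *A first-order point is a point $x$ that solves, together with some $\lambda$, the system*

$$\nabla f(x)+\nabla C(x)\lambda=0,\qquad C(x)=0.\tag{4.1}$$

*An infeasible Mayer-Bliss point is a point with $C(x)\ne0$ that solves*

$$\nabla C(x)C(x)=0.\tag{4.2}$$

*Either point is nondegenerate if the Jacobian of its system is nonsingular there.*

At a nondegenerate first-order point, the constraint gradients are independent and the reduced Hessian is nonsingular. Newton's method for (4.1) is the SQP method. We say that Newton's method *converges quadratically* if its error after $i$ steps is at most $2^{-2^i}$ for all $i$.

**Definition 4.2** *A point $x$ is $\tau$-regular if the following three statements hold.*

*(i) $\|C(x)\|+s_{\min}(C'(x))\ge\tau$.*

*(ii) If $\|C(x)\|+\|\nabla f(x)+\nabla C(x)\lambda\|\le\tau$ for some $\lambda$, then Newton's method for (4.1) converges quadratically from $(x,\lambda)$ to a nondegenerate first-order point.*

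*(iii) If $C(x)\neq0$ and $\|\nabla C(x)C(x)\|\le\tau\|C(x)\|$, then Newton's method for (4.2) converges quadratically from $x$ to a nondegenerate infeasible Mayer-Bliss point.*

In the proofs, we describe all the stationary points of [11] by two square systems in the unknown $z=(x,\mu,t)$:

$$F(z)=\begin{pmatrix}G'(x)^T\mu\\ G(x)-te_0\\ (1-\|\mu\|^2)/2\end{pmatrix}\qquad\text{and}\qquad F(z)=\begin{pmatrix}C'(x)^T\mu\\ C(x)-t\mu\\ (1-\|\mu\|^2)/2\end{pmatrix}.$$

Here $e_0$ is the coordinate vector belonging to $f$. The first system describes the feasible Mayer-Bliss points. The second describes the infeasible ones when $t\ne0$, and the singular feasible points when $t=0$. We call the three blocks the *gradient equations*, the *value equations*, and the *normalization*.

Put $(H,\beta)=(G,0)$ for the first system and $(H,\beta)=(C,1)$ for the second. Define the symmetric matrix

$$M(z)=\begin{pmatrix}\sum_i\mu_i\nabla^2H_i(x)&H'(x)^T&0\\ H'(x)&-\beta tI&-\mu\\ 0&-\mu^T&0\end{pmatrix}.$$

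It agrees with $F'(z)$ except possibly in the last column.

An *$\epsilon$-solution over $x$* is a point $z=(x,\mu,t)$ with $\|\mu\|=1$ and $\|F(z)\|\le\epsilon$, for either system. We write $\chi(x)$ for the least $\epsilon$ for which one exists, and we put $P=I-\mu\mu^T$.

The following lemma reduces regularity to a property of $M$.

**Lemma 4.3** *Assume A1-A2, and let $\tau_1\le1/K$. Suppose that $\|C(x)\|+s_{\min}(C'(x))\ge\tau_1$ and that $s_{\min}(M(z))\ge\tau_1$ for every $\tau_1$-solution $z$ over $x$. Then $x$ is $\tau_1^c$-regular.*

**Proof:** Let $\tau$ be a sufficiently high fixed power of $\tau_1$. By the Newton-Kantorovich theorem [15], Newton's method converges quadratically to a nonsingular zero within distance $2B\epsilon$ if the initial residual is at most $\epsilon$, the initial inverse Jacobian has norm at most $B\ge1$, the Jacobian has Lipschitz constant $\Lambda\ge1$ within unit distance, and $B^2\Lambda\epsilon\le1/4$. It therefore suffices to bound the inverse Jacobians by a fixed power of $1/\tau_1$.

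In case (ii), $s_{\min}(C')\ge\tau_1/2$, so $\|\lambda\|\le K^c/\tau_1$. Let $\mu=\mu_0(1,\lambda)$ be a unit vector with $\mu_0>0$, and let $t=f(x)$. This gives a $\tau$-solution of the first system. Let $A$ be the Jacobian of (4.1). For a unit vector $(v,w)$, put $\hat v=(v,\mu_0P(0,w),0)$. Then $\|\hat v\|\ge\mu_0^2$. Since $|\nabla f^Tv+\lambda^TC'v|\le\tau$, we obtain

$$\tau_1\mu_0^2\le\|M\hat v\|\le(2+\|\lambda\|)\|A(v,w)\|+2\tau.$$

This bounds $\|A^{-1}\|$.

In case (iii), put $t=\|C(x)\|$ and $\mu=C(x)/t$. This gives a $\tau$-solution of the second system. Since $s_{\min}(C')\le\tau$, we have $t\ge\tau_1/2$. Let $A$ be the Jacobian of (4.2). For a unit vector $v$, put $\hat v=(v,PC'v/t,0)$. Then

$$\tau_1\le\|M\hat v\|\le\|Av\|/t+2\tau,$$

which bounds $\|A^{-1}\|$. The limit of Newton's method is infeasible, because its distance from $x$ is much smaller than $t/K^c$. □

## 5 Main Results

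The first theorem concerns arbitrary algorithms.

**Theorem 5.1** *Assume A1-A3. For every algorithm and every $T\ge1$, with probability at least $1-p$, the first $T$ evaluation points are all $\tau$-regular, where*

$$\tau=K^{-c\nu}\,T^{-c}.$$

*Without A3, the same holds with $\tau=(KT)^{-(\log_2 4n)^c}$.*

This theorem does not by itself bound a running time, since a method may need more than $T$ evaluations to reach the tolerance $\tau$. The second theorem overcomes this circularity.

**Theorem 5.2** *Assume A1-A3 and $n\ge n_0$, where $n_0$ is an absolute constant. For every instance of Algorithm 2.1, the following holds with probability at least $1-p$. Within $K^{c\nu}$ evaluations, some stage $j$ ends at a point $x$ with one of these two properties.*

*(a) Newton's method for (4.1) converges quadratically from $(x,\lambda_j+2\rho_jC(x))$ to a nondegenerate first-order point.*

*(b) Newton's method for (4.2) converges quadratically from $x$ to a nondegenerate infeasible Mayer-Bliss point.*

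Such a limit is therefore computed to accuracy $\varepsilon$ with $K^{c\nu}+O(\log\log(1/\varepsilon))$ evaluations.

The third theorem shows that Theorem 5.1 cannot hold for all points of the space, and that its exponent has the right order.

**Theorem 5.3** *Fix $n\ge3$, and let $m=1$ and $\sigma\to0$. In each of the following statements, the data satisfy A1 with an absolute constant $L$ and may depend on $\sigma$.*

*(a) There are data for which, with probability tending to one, some point satisfies $\nabla C(x)=0$ and $|C(x)|\le\sigma^{n/15}$.*

*(b) There are data and an algorithm that always finds a point with $|C(x)|+\|\nabla C(x)\|\le\sigma^{\nu/3}$. Its number of evaluations is bounded by a polynomial in $\log(1/\sigma)$ that depends only on $n$.*

## 6 Intermediate Results

An algorithm *touches* a cube $Q$ if it evaluates a point in the support of $\psi((\cdot-x_Q)/\ell)$. Every evaluation point lies in the core of a touched cube of each side length. We write $\mathbb P_Q$ and $\mathbb E_Q$ for probability and expectation over $q_Q$, with all other coefficients fixed.

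The following lemma accounts for the adaptivity of the algorithm.

**Lemma 6.1** *For each cube $Q$ of side $\ell$, let $Y_Q\ge0$ be a function of the coefficients such that $\mathbb E_QY_Q\le a$ always holds. If the algorithm is $(T,r)$-confined and $r<\ell/(4n+4)$, then*

$$\mathbb E\sum_{Q\text{ touched}}Y_Q\le(n+1)Ta.$$

**Proof:** Until $Q$ is touched, the run does not depend on $q_Q$. So whether $Q$ is ever touched is determined by the other coefficients and the algorithm's own random choices. The term belonging to $Q$ thus has expectation at most $a\,\mathbb P(Q\text{ is touched})$. A ball of radius $r$ meets at most one support in each grid, so at most $(n+1)T$ cubes of side $\ell$ are touched. □

The next lemma selects rows.

**Lemma 6.2** *Let $V\subset\Re^N$ be a subspace of dimension $h$, and let $E$ be a set of indices such that $\|v\|\le\theta\|v_E\|$ on $V$. Then there are $I\subset E$ with $|I|=h$ and a basis matrix $X$ of $V$ such that $X_I$ is the identity and $\|X\|\le\theta N$.*

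*If $V$ is spanned by the eigenvectors of $AA^T$ with eigenvalues below $\gamma^2$, then deleting the rows $I$ from $A$ leaves a matrix with $s_{\min}\ge\gamma/(1+\theta N)$.*

**Proof:** Take any basis matrix. Among its rows in $E$, choose an $h\times h$ submatrix with the largest absolute determinant, and multiply by its inverse. By Cramer's rule, the resulting $X_E$ has entries of size at most one. This gives the bound on $X$.

If $v_I=0$, write $v=Xa+w$ with $w\perp V$. Then $a=-w_I$, so $\|v\|\le(1+\theta N)\|w\|$. Also $\|A^Tv\|\ge\gamma\|w\|$. □

The last lemma counts approximate solutions of a well-conditioned system.

**Lemma 6.3** *Let $Z\subset\Re^N$ and $\eta\le1$. Let $F_0$ take values in $\Re^{N-s}$ and have a Jacobian with Lipschitz constant $\Lambda$ on the convex hull of $Z$. Suppose that $s_{\min}(F_0')\ge\gamma$ and $\|F_0\|\le\gamma\eta/8$ on $Z$, and that $\operatorname{diam}Z\le\min\{1,\gamma/(2\Lambda)\}$. Then $Z$ is a union of at most $(5N/\eta)^s$ sets of diameter at most $\eta$.*

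**Proof:** Fix $z_0\in Z$, and let $\Pi$ be the orthogonal projection onto the $s$-dimensional null space of $F_0'(z_0)$. For $z,\tilde z\in Z$,

$$\gamma\|(I-\Pi)(z-\tilde z)\|\le\frac{\gamma\eta}{4}+\frac\gamma2\|z-\tilde z\|.$$

Hence $\|z-\tilde z\|\le2\|\Pi(z-\tilde z)\|+\eta/2$. It remains to divide $\Pi Z$ by a grid whose cells have diameter $\eta/4$. □

In Sections 7 and 8, $c_0$ is a sufficiently large absolute constant. We assume that $T\le2^K$ until the proof of Theorem 5.1, where this restriction is removed.

## 7 The Rank of the Jacobian

In this section, we show that $G'$ has numerical corank at most one at the nearly feasible points that an algorithm visits. The following lemma treats one change of scale.

**Lemma 7.1** *Assume A1-A2. Let $Q$ have side $\ell$, and suppose that $K^{c_0}\ell\le\gamma\le1$, $\eta\le\ell$, $h\ge2$, and $k\le h(d+h-1)$. With $\mathbb P_Q$-probability at least $1-(\eta/\ell^c)^d$, no point of the core of $Q$ satisfies*

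$$\|C(x)\|\le\eta^2,\qquad N_\gamma(G'(x))\le k,\qquad N_\eta(G'(x))\ge h.$$

**Proof:** Suppose that $x$ is such a point, and put $e=d+h-1$. By Lemma 6.2, there is a set $I$ of $h$ rows of $G'(x)$, each within $n\eta$ of the span of the rows outside $I$. There is also a set of at most $k$ rows whose deletion leaves $s_{\min}\ge\gamma/(n+1)$. Let $S$ consist of the constraint indices in these two sets, and put $s=|S|\le k+h$. There are at most $(n+1)^{k+h}$ choices of the two sets. We fix one.

Fix all coefficients of $q_Q$ except the linear coefficients of the components in $I$ and the constant terms of the components in $S$. The constraints outside $S$ are then fixed functions. By Lemma 6.3, applied to them, $x$ lies in one of at most $(5n/\eta)^{d+s}$ fixed subsets of the core of diameter at most $\eta$.

Consider one of these subsets and a fixed point $x_0$ in it. If $x$ lies in the subset, then each gradient $\nabla G_i(x_0)$ with $i\in I$ is within $K^c\eta$ of a fixed subspace of codimension $e$. Apply Lemma 6.2 to the orthogonal complement of that subspace. It shows that $e$ of the linear coefficients of $G_i$ are confined to intervals of length $K^c\eta$, once the others are given. Once all linear coefficients are given, the inequalities $|C_i(x_0)|\le K^c\eta$ confine the $s$ constant terms in the same way.

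Each of these coefficients is uniform on an interval of length at least $\ell^6$. Since $k\le he$ and $d\le he/2$, the total probability is at most

$$(n+1)^{k+h}\Big(\frac{5n}\eta\Big)^{d+s}\Big(\frac{K^c\eta}{\ell^6}\Big)^{he+s}\le\Big(\frac{\eta}{\ell^{c}}\Big)^{he/2}.$$

This proves the lemma when $\eta\le\ell^c$. Otherwise the assertion is trivial. □

**Theorem 7.2** *Assume A1-A2. There is a number $\kappa=1/R\le 1/K$, with*

$$\log R\le c^{\nu}\log(KT)\quad\text{in general},\qquad \log R\le c\log K+\frac{c\log T}{\sqrt n}\quad\text{under A3},\tag{7.1}$$

*that has the following property. For every $(T,\kappa)$-confined algorithm, with probability at least $1-p/2$, every evaluation point satisfies*

$$\|C(x)\|\le\kappa\ \Longrightarrow\ N_\kappa(G'(x))\le1.\tag{7.2}$$

**Proof:** Start with $k=n$ and $\gamma=1$, for which $N_\gamma(G')\le k$ holds everywhere. Let $\ell$ be the largest side length with $K^{c_0}\ell\le\gamma$. Let $h\ge2$ be the least integer with $h(d+h-1)\ge k$. Choose $\eta$ so that the failure probability in Lemma 7.1 equals $1/(K^5T)$.

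By Lemma 6.1, outside an event of probability $2K^{-4}$, every evaluation point with $\|C\|\le\eta^2$ and $N_\gamma(G')\le k$ has $N_\eta(G')\le h-1$. Replace $(k,\gamma)$ by $(h-1,\eta)$, and repeat until $k=1$. Let $\kappa$ be the square of the last $\eta$.

Because $h-1\le\sqrt k$, there are at most $\lceil\nu\rceil$ steps. Under A3 there are at most two. Each step satisfies

$$\log(1/\eta)\le c\log(K/\gamma)+(\log T)/d,$$

and (7.1) follows. □

## 8 Stationary Conditions

We now treat the matrix $M$, with $\kappa$ and $R$ as in Theorem 7.2. Call an approximate solution $z$ *admissible* if

$$\|H'(x)^Tw\|+\beta|t|\,\|w\|\ge\frac\kappa2\|w\|\qquad\text{for all }w\perp\mu.\tag{8.1}$$

**Lemma 8.1** *Assume A1-A2.*

*(a) If $x$ satisfies (7.2), then every $\kappa/2$-solution over $x$ is admissible.*

*(b) If $z$ is an admissible $1$-solution, then every vector $v=(v_x,v_\mu,v_t)$ satisfies $\|v\|\le R^c(\|v_x\|+\|M(z)v\|)$.*

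**Proof:** (a) The claim is clear if $\beta|t|\ge\kappa/2$. Otherwise $\|C(x)\|\le\kappa$, so $N_\kappa(H')\le N_\kappa(G')\le1$. A vector $w$ violating (8.1) would span, together with $\mu$, a plane on which $\|H'^Tv\|<\kappa\|v\|$. This is impossible.

(b) Put $a=K^c\|v_x\|+\|Mv\|$. The three block rows of $M$ show that $\|H'^Tv_\mu\|$, $\|\beta tv_\mu+v_t\mu\|$, and $|\mu^Tv_\mu|$ are at most $a$. Then (8.1) gives $\|Pv_\mu\|\le6Ra$. Finally, $|v_t|\le(1+|t|)a$ and $|t|\le K^c$. □

The following lemma is the central estimate.

**Lemma 8.2** *Assume A1-A2. Let $Q$ have side $\ell\ge2^{-K^2}$, and suppose that $R^{c_0}\ell\le\gamma\le1/2$, $\eta\le\ell$, $k\ge1$, and $0\le h\le k$. Let $Z$ be the set of admissible $\eta^2$-solutions over the core of $Q$ with $N_\gamma(M(z))\le k$.*

*(a) Let $Y$ be the least number of sets of diameter at most $\eta$ that cover $\{z\in Z:N_\eta(M(z))\ge h\}$. Then*

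$$\mathbb E_QY\le\ell^{-ck}\Big(\frac{R^c\eta}{\ell}\Big)^{h(h+1)/2}.\tag{8.2}$$

*(b) The $\mathbb P_Q$-probability that $Z$ contains an $\eta^2$-solution of the second system with $t=0$ is at most $\ell^{-ck}\eta$.*

**Proof:** We prove both parts together. In part (b), we take $h=0$, set $t=0$, and remove $t$ from the unknowns.

*Labels.* Let $z$ be one of the points to be counted. Choose $i$ with $|\mu_i|\ge n^{-1/2}$. There is an $h$-dimensional subspace on which $\|Mv\|\le\eta\|v\|$, and on it $\|v\|\le R^c\|v_x\|$ by Lemma 8.1(b). Lemma 6.2 gives a set $I$ of $h$ indices of the $x$-block and a matrix $X$ with

$$X_I=\text{identity},\qquad\|X\|\le R^c,\qquad\|M(z)X\|\le R^c\eta.\tag{8.3}$$

If $v$ is orthogonal to the last column of $M$, then $\|Mv\|\le\|F'^Tv\|$. Hence $N_\gamma(F')\le k+1$. The last row of $F'$ has norm one. So a vector with $\|F'^Tv\|\le\|v\|/2$ is bounded by $K^c$ times its part outside the last coordinate. By Lemma 6.2, we can delete at most $k+1$ equations, none of them the normalization, so that the remaining Jacobian has $s_{\min}\ge K^{-c}\gamma$.

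Let $S$ consist of these equations, the gradient equations indexed by $I$, and the $i$th value equation. Put $s=|S|\le2k+2$. The *label* of $z$ consists of its system, $i$, the sign of $\mu_i$, $I$, and $S$. There are at most $K^{ck}$ labels. We fix one.

*Free coefficients.* We fix all coefficients of $q_Q$ except the following:

- the coefficients of $x_ax_b$ in $H_i$, for $a,b\in I$;
- the coefficient of $x_a$ in $H_i$, for each gradient equation $a$ in $S$;
- the constant term of $H_b$, for each value equation $b$ in $S$.

Coordinates are centered at $x_Q$ here. There are $h(h+1)/2$ coefficients of the first kind and $s$ of the other two kinds. The equations outside $S$ do not depend on any of them.

*Covering.* Let $Z^*$ be the union, over all values of the free coefficients, of the points with the given label. Take $z,\tilde z\in Z^*$, belonging to functions $H$ and $\tilde H$. The values and Jacobians of $H$ at $x$ and of $\tilde H$ at $\tilde x$ differ by at most $K^c\ell$. Therefore $\|H'(x)^TP\tilde\mu\|\le K^c\ell$.

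For the first system, the value equations give $|t-\tilde t|\le K^c\ell$. For the second, they give $\|t\mu-\tilde t\tilde\mu\|\le K^c\ell$, and hence $|t|\,\|P\tilde\mu\|\le K^c\ell$. In both cases (8.1) yields $\|P\tilde\mu\|\le R^c\ell$. Since $\mu_i$ and $\tilde\mu_i$ have the same sign, $\tilde\mu$ is close to $\mu$ rather than to $-\mu$. It follows that $\operatorname{diam}Z^*\le R^c\ell$.

Because $c_0$ is large, Lemma 6.3 applies to the equations outside $S$. It divides $Z^*$ into at most $(K^c/\eta)^s$ pieces of diameter at most $\eta$. In part (b) there is one unknown fewer, and the bound is $(K^c/\eta)^{s-1}$.

*The probability of one piece.* Suppose that two values of the free coefficients produce points $z$ and $\tilde z$ with the given label in the same piece. On the core, $\Delta=H-\tilde H$ is a quadratic map, and its components other than $\Delta_i$ are constant. Subtracting the two systems gives

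$$\|\Delta(x)\|+\|\nabla\Delta_i(x)\|\le K^c\eta.\tag{8.4}$$

Let $M,X$ and $\tilde M,\tilde X$ be the matrices in (8.3) for the two points. By (8.4), $M-\tilde M$ equals $\mu_i\nabla^2\Delta_i$, placed in the $x$-block, up to an error $K^c\eta$. The matrix $\nabla^2\Delta_i$ vanishes outside $I\times I$. Hence

$$\big\|X^T(M-\tilde M)\tilde X-\mu_i(\nabla^2\Delta_i)_{II}\big\|\le R^c\eta.$$

Since $M$ is symmetric, (8.3) also gives $\|X^T(M-\tilde M)\tilde X\|\le R^c\eta$. Thus $\|\nabla^2\Delta_i\|\le R^c\eta$, and by (8.4) all coefficients of $\Delta$ are at most $R^c\eta$.

So the values of the free coefficients that put a labeled point in a given piece lie in a box of side $R^c\eta$. Since $j\le K^2$, this box has probability at most

$$\Big(\frac{R^c\eta}{\ell^3}\Big)^s\Big(\frac{R^c\eta}{\ell}\Big)^{h(h+1)/2}.$$

Multiplying by the numbers of pieces and labels, and using $R\le1/\ell$, proves both parts. □

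We now iterate this lemma. In the following theorem, the constants do not depend on $k_*$.

**Theorem 8.3** *Assume A1-A2, and let $k_*\ge100$ be an integer. There is a side length $\ell\le R^{-c_0}$ with*

$$\log(1/\ell)\le c\nu\log R+c\,k_*^{-3/2}\log T\tag{8.5}$$

*that has the following property. For every $(T,\ell^2)$-confined algorithm and every $\eta\le\ell$, both statements below hold with probability at least $1-p$.*

*(a) Every evaluation point is $\tau$-regular, where $\tau=(\ell^{k_*}/T)^c$.*

*(b) The evaluation points with $\chi(x)\le\eta^2$ are covered by at most $T\ell^{-c_1k_*}$ sets of diameter at most $\eta$, where $c_1$ is an absolute constant.*

**Proof:** Put $k_0=2n+1$ and $\gamma_0=1/2$, so that $N_{\gamma_0}(M)\le k_0$ always holds. Let $\ell_i$ be the largest side length with $R^{c_0}\ell_i\le\gamma_i$. While $k_i>k_*$, put $k_{i+1}=\lceil k_i^{3/4}\rceil$. Let $\gamma_{i+1}$ be the value of $\eta$ for which the right side of (8.2), with $(\ell,k,h)=(\ell_i,k_i,k_{i+1})$, equals $1/(K^5T)$. Then $u_i=\log(1/\gamma_i)$ satisfies

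$$u_{i+1}\le(1+ck_i^{-1/2})u_i+c\log R+ck_i^{-3/2}\log T.$$

Since $k_{i+1}\le k_i^{4/5}\le k_i/2$, there are at most $c\nu$ steps. Over these steps, $\sum k_i^{-1/2}\le1$ and $\sum k_i^{-3/2}\le2k_*^{-3/2}$. Let $\gamma$ and $\ell$ be the last values of $\gamma_i$ and $\ell_i$. Then (8.5) holds. By (7.1), it implies $\ell\ge2^{-K^2}$, so Lemma 8.2 applies at every step.

Assume the conclusion of Theorem 7.2. By Lemma 8.1(a), all $\ell^2$-solutions over evaluation points are admissible. At each step, apply Lemmas 6.1 and 8.2(a), noting that $Y\ge1$ when the set to be covered is not empty. Each step fails with probability at most $2K^{-4}$. If none fails, induction shows that all these approximate solutions satisfy $N_\gamma(M)\le k_*$.

We use Lemmas 6.1 and 8.2 three more times, for the side $\ell$ and $k=k_*$. Put $\eta_1=\ell^{ck_*}/T$, with $c$ large.

- Lemma 8.2(a), with $h=1$ and tolerance $\eta_1$, excludes $\eta_1^2$-solutions with $s_{\min}(M)<\eta_1$.
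- Lemma 8.2(b), with tolerance $\eta_1$, excludes points with $\|C\|+s_{\min}(C')<\eta_1^2$.
- Lemma 8.2(a), with $h=0$ and tolerance $\eta$, gives statement (b) by Markov's inequality.

Each of these fails with probability at most $2K^{-4}$. Statement (a) follows from the first two and Lemma 4.3. The total failure probability is at most $p/2+c\nu K^{-4}\le p$. □

**Proof of Theorem 5.1:** Stop the algorithm after $T$ evaluations. If $T\le2^K$, apply Theorem 8.3(a) with $k_*=100$, and insert (7.1) into (8.5). Since $\nu/\sqrt n$ is bounded and $c^\nu$ is a power of $\log_24n$, this gives both values of $\tau$.

For general $T$, replace $K$ by $K\log_2(2T)$. The bounds keep their form, because $(\log_22T)^\nu\le2T(2\nu)^\nu$. □

To prove Theorem 5.2, we show that the method stays within few balls even though it makes many evaluations.

**Proof of Theorem 5.2:** We fix an absolute constant $k_*$ and an integer $T\le K^{c\nu}$ at the end of the proof. Take $\ell$ and $\tau$ from Theorem 8.3, and put $r=\ell^2$ and $\eta=\ell^{c_1k_*+3}$. Let $J$ be the least integer with $2^J\ge\tau^{-3}$. Then $J\le K$.

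By (2.2), stage $j$ has at most $K^c16^j$ iterations. So stages $0,\dots,J$ use at most $K^{c\nu}$ evaluations. At the end of stage $J$, with $\lambda=\lambda_J+2\rho_JC$, we have

$$\|\nabla f+\nabla C\lambda\|\le\tau^3,\qquad\|\nabla C\,C\|\le K^c\tau^3\le\tau^2/2.$$

If $\|C\|\le\tau/2$, the hypothesis of Definition 4.2(ii) holds. Otherwise that of Definition 4.2(iii) holds. It remains to prove that this point is $\tau$-regular.

Call an evaluation point *new* if it is farther than $r$ from all earlier new points. Halt the method just before it evaluates a $(T+1)$st new point. The halted method is $(T,r)$-confined, so the conclusions of Theorem 8.3 hold for it with probability at least $1-p$. We show that in this event the halt does not occur during stages $0,\dots,J$.

Suppose that it does. Join each iterate by segments to the points evaluated from it before the halt. This gives a connected set $\Gamma$ containing $T$ points that are more than $r$ apart. An iteration contributes a length of at most $L\delta\le K^c$. We divide the iterations into three groups.

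The first group contains the interrupted iteration and those with $\rho_j\le\eta^{-5}$ or $\delta\ge\eta$. By (2.2), it has at most $\eta^{-c}$ members, and its total length is at most $\eta^{-c}$.

The second group contains the other iterations for which $\chi\le\eta^2$ at $x$ or at $x_+$. By Theorem 8.3(b), its segments are covered by $T\ell^{-c_1k_*}$ sets of diameter at most $5\eta$.

In the third group, $\chi>\eta^2$ at both $x$ and $x_+$. Let $V=\Phi(\cdot,\lambda_j;\rho_j)+K^c$, with the constant chosen so that $V\ge1$. Then $V\le K^c(1+\rho_j\|C\|)$. Consider either of the two points. If $\|C\|\le\eta^2/2$, the first system gives

$$\|\nabla V\|\ge\frac{\eta^2}2\,\|(1,\lambda_j+2\rho_jC)\|.$$

If $\|C\|>\eta^2/2$, the second system gives $\|\nabla C\,C\|>\eta^2\|C\|$. Since $\rho_j>\eta^{-5}$, it follows that $\|\nabla V\|\ge\eta^2\rho_j\|C\|$ and $\rho_j\|C\|\ge1$.

In both cases $\|\nabla V\|\ge K^{-c}\eta^2V$. By the term $\delta g$ in (2.2), the iteration decreases $\log V$ by at least $K^{-c}\eta^2\delta$. During stage $j$, $\log V$ is nonincreasing and lies in $[0,j+c\log K]$. So the third group also has total length at most $\eta^{-c}$.

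Subdividing the segments, we have covered $\Gamma$ by sets of diameter at most $r/3$ whose diameters add up to at most $\eta^{-c}+5T\ell^3$. Each such set meets at most one of the balls of radius $r/3$ about the new points. Since $\Gamma$ is connected, the sets that meet any one of these balls have diameters adding up to at least $r/3$. Therefore

$$T\ell^2/3\le\eta^{-c}+5T\ell^3.$$

This gives $T\le\ell^{-ck_*}$. By (7.1) and (8.5),

$$\log T\le c_2k_*\nu\log K+c_2\Big(\frac{k_*\nu}{\sqrt n}+\frac1{\sqrt{k_*}}\Big)\log T,$$

where $c_2$ does not depend on $k_*$ or $T$. Choose $k_*$, and then $n_0$, so that the coefficient of $\log T$ on the right is at most $1/2$. The choice $T=\lceil K^{3c_2k_*\nu}\rceil$ now gives a contradiction. This completes the proof. □

## 9 Sharpness

In this section, $n$ is fixed, $\sigma\to0$, and the constants in $O(\cdot)$ may depend on $n$. We take $\bar f=0$. We define $\bar C$ on the ball of radius two and cut it off smoothly outside. The perturbation of $\bar C$ and its derivatives up to order three are $O(\sigma)$.

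Both constructions use the function

$$U_b(y)=b^3\sum_i\big(1-\cos(2\pi y_i/b)\big).$$

Its third derivative is bounded by an absolute constant, and its Hessian is $4\pi^2bI$ on the lattice $b\mathbb Z^N$. Suppose that we add to it a function with gradient $O(\theta)$, where $\theta=o(b^2)$, and with Hessian $o(b)$. By the contraction principle, the sum has a nondegenerate critical point within $O(\theta/b)$ of each lattice point.

**Proof of Theorem 5.3(a):** Let $\ell=2^{-j}$ be the largest side length with $\ell\le\sigma^{1/15}$. Put $b=\ell^6$, $\theta=\sigma/\ell^2$, and $\bar C(x)=U_b(x)+\theta x_1$.

Consider the cubes of side $\ell$ in grid number $1$ that lie in the unit ball and meet the hyperplane $x_1=0$. Their number is at least a constant times $\ell^{1-n}$. Their cores extend across the slab $|x_1|\le\ell/(2n+2)$. Fix all coefficients except the constant terms of $C$ belonging to these cubes, and set those terms to zero for the moment.

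In each cube, follow the lattice line in the direction $x_1$ that passes nearest to the center. Consecutive critical values along it differ by $O(\theta b)=O(\sigma\ell^4)$, and they change sign where $x_1=O(\ell^2)$. So each core contains a critical point with value $O(\sigma\ell^4)$.

Restoring the constant terms does not move these points. It shifts their values independently and uniformly over $[-\sigma j^{-2}\ell^3,\sigma j^{-2}\ell^3]$. Each value then lies in $[-\ell^n,\ell^n]$ with probability at least $\ell^{n-3/2}$. With probability tending to one, at least one of them does. □

**Proof of Theorem 5.3(b):** Put $J=\lfloor\nu\rfloor$ and $\epsilon=\sigma^{1/7}$. We split $x$ into blocks $y_1,\dots,y_J$ and write $z_j=(y_{j+1},\dots,y_J)$. The block $y_j$ has one coordinate $y_{j,i}$ for each monomial $p_{j,i}$ of degree at most two in $z_j$. In particular, $y_J$ is a scalar.

If $z_j$ has $N\ge1$ coordinates, then $(y_j,z_j)$ has at most $4N^2$. So at most $2^{2^J}/4\le n$ coordinates are needed. We append any others to $y_1$, with $p_{1,i}=0$. Put $a_j=\epsilon^{j-1}$ and $b_j=\epsilon^3a_j$, and define

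$$\bar C=\sum_{j=1}^J\big[U_{b_j}(y_j)+B_j(y_j,z_j)\big],\qquad B_j=A_j\,\sigma a_j^2\sum_iy_{j,i}\,p_{j,i}(z_j/a_j).$$

The constants $A_j$ depend only on $n$ and are chosen in turn.

We eliminate the blocks one at a time by solving their stationarity equations. We claim that, after $j-1$ eliminations, $C$ reduces to the terms of $\bar C$ with index at least $j$ plus a function $h_j(y_j,z_j)$ that satisfies

$$\|D^kh_j\|=O(\sigma a_j^{3-k}),\qquad k=0,\dots,3,\tag{9.1}$$

on the ball of radius $a_j$. For $j=1$, the function $h_1$ is the perturbation.

Assume (9.1), put $\tilde h=h_j+B_j$, and drop the index $j$. Let $\phi_i(y)$ be the coefficient of $p_i(z/a)$ in the Taylor expansion of $h(y,\cdot)$ at zero, with $\phi_i=0$ for the appended coordinates. It is $O(\sigma a^3)$ and has Lipschitz constant $O(\sigma a^2)$. For large $A$, the map $y\mapsto-\phi(y)/(A\sigma a^2)$ is a contraction of the ball of radius $a/2$. At its fixed point $y^*$, the quadratic Taylor polynomial of $\tilde h(y^*,\cdot)$ vanishes. Since $b=\epsilon^3a$, it follows that

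$$\|D_z^k\tilde h(y,z)\|=O\big(\sigma(\epsilon a)^{3-k}\big)\qquad\text{for }\|y-y^*\|=O(b),\ \|z\|\le\epsilon a.\tag{9.2}$$

Choose a point of the lattice of $U_b$ within $O(b)$ of $y^*$. The gradient of $\tilde h$ is $O(\epsilon b^2)$ and its Hessian is $O(\epsilon^4b)$. So $U_b+\tilde h(\cdot,z)$ has a critical point $y(z)$ within $O(\epsilon b)$ of the lattice point, and $Dy=O(\epsilon^4)$. Put

$$h_{j+1}(z)=U_b(y(z))+\tilde h(y(z),z).$$

We compare its derivatives with those in (9.2).

- The values differ by $U_b(y(z))=O(\epsilon^{11}a^3)$.
- The gradients agree, by stationarity in $y$.
- The Hessians differ by $O(\sigma a\|Dy\|)=O(\epsilon^{11}a)$.
- By stationarity, $D^3h_{j+1}$ is $D^3(U_b+\tilde h)$ restricted to the vectors $(Dy\,v,v)$. It is therefore $O(\epsilon^{12}+\sigma)$.

These estimates prove (9.1) for $j+1$.

After $J$ eliminations, we have a point with $\nabla C=0$ and $C=O(\sigma\epsilon^{3J})=o(\sigma^{\nu/3})$. It is defined by $2J$ nested contractions, with data that are Lipschitz continuous with constants bounded by powers of $1/\sigma$. Approximate fixed points suffice for choosing the lattice points. Running each contraction for $O(\log(1/\sigma))$ steps therefore computes such a point to within any fixed power of $\sigma$. This takes $O(\log^{2J}(1/\sigma))$ evaluations. □

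## 10 Summary and Concluding Remarks

We have shown that a small random spline perturbation gives quantitative regularity at all the points that an algorithm visits, although far more singular points may remain in the problem. In this model, no special device is needed to avoid the feasible Mayer-Bliss points of [11] that are not first-order points. When $n-m\ge\sqrt n$, the margin is $K^{-O(\log\log n)}T^{-O(1)}$, and no bound polynomial in $K$ and $T$ can hold for all algorithms. For large $n$, the theory also gives an almost polynomial smoothed complexity bound for unmodified augmented Lagrangian methods.

The results have limits. The proofs use independent randomness at many locations and scales, and they do not apply to a perturbation by a single affine map. The absolute constants in the exponents are large. The limit in Theorem 5.2 is a nondegenerate stationary point, which may be infeasible and need not be a minimizer. Theorem 5.3 shows that the exponent $\log\log n$ is necessary in Theorem 5.1, but we do not know whether it is necessary in Theorem 5.2.

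Theorem 5.1 covers every algorithm of [9] and [11], while Theorem 5.2 covers only Algorithm 2.1. The composite-step algorithms restore the radius to at least $\delta_{\min}$ after each accepted step, so their rejected trial points may touch many cubes. A running time bound for that class would require control of the information gained from rejected steps.
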